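# How Many Looks Does the Forest Take? Optimal Matrix Sketching by Rounds of Bilateral Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilateral sketching reconstructs a matrix from a few whole rows and columns. The cascaded scheme of Zhang et al. reads them in two looks, with the first guiding the second. Why two, and what would a third look be worth? We answer this question without incoherence assumptions. With $K\ge 34r$ rows and columns spread over $t$ looks, the smallest worst-case expected fraction of wrong entries on matrices of rank $r$ is
$$\big(\Theta(r/K)\big)^t+\Theta(r/K^2),$$
with absolute constants. Each look gains a factor of order $r/K$, until the error reaches a floor that no amount of adaptivity can break. For arbitrary bounded matrices, a boosting procedure attains $1+\epsilon$ times the best rank-$r$ mean squared error, plus $\alpha$, from $\tilde O_\epsilon(r+\sqrt{r/\alpha})$ rows and columns. This is optimal up to logarithms. Finally, for bounded matrices of rank $r$ and large budgets, the optimal mean squared errors of one, two and three looks have orders $r/K$, $r^{3/2}/K^2$ and $r/K^2$.

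## 1 Introduction

A sketch replaces a large matrix $A\in\mathbb R^{m\times n}$ by a description whose size is proportional to $m+n$. When $A$ is too expensive to read, the sketch has to be built from a small part of it. The classical construction is the pseudo-skeleton $CW^\dagger R$ [2], formed from sampled columns $C$, sampled rows $R$ and their intersection $W$.

Zhang et al. [1] proposed cascaded bilateral sampling (CABS), in which a random pilot sample is used to select a follow-up sample. The second look helps considerably in their experiments. Their analysis compares two upper bounds that contain $\|W^\dagger\|_F$, so it does not determine what a given number of looks can achieve.

*For a fixed total number of rows and columns, how does the best possible error depend on the number of looks?* One might expect the gains to stop at two, since a second look can already fetch a basis for everything seen in the first. One might also expect them to continue forever, as they do when each round may scan the whole matrix [4]. Neither is correct. With budget $K$ and rank $r$, reaching the order of the fully adaptive optimum takes
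$$\Theta\Big(1+\frac{\log r}{\log (K/r)}\Big)$$
looks. In particular, $O(r)$ rows and columns recover all but an $O(1/r)$ fraction of any rank-$r$ matrix in expectation, and this requires $\Theta(\log r)$ looks. For $K\ge34r^2$ the optimal orders are as follows.

| Error measure | One look | Two looks | Three or more |
|---|---|---|---|
| Fraction of wrong entries | $r/K$ | $r^2/K^2$ | $r/K^2$ |
| Mean squared error, entries in $[-1,1]$ | $r/K$ | $r^{3/2}/K^2$ | $r/K^2$ |

The algorithms rest on a new inequality for a single look. Outside a few rows and columns, which can be identified from the sample, a random pseudo-skeleton already has error of order $r/K^2$. Later looks only have to shrink the exceptional region.

## 2 Related Work

### 2.1 Quadratic-Cost Algorithms

Frieze, Kannan and Vempala [3] showed that the span of $K$ rows, sampled by squared length, contains a rank-$r$ approximation with excess squared error $O(r/K)\|A\|_F^2$. Leverage scores give relative-error CUR decompositions [5].

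The result closest in form to ours is the adaptive sampling theorem of Deshpande, Rademacher, Vempala and Wang [4]. Its additive term after $t$ rounds is $(rt/K)^t\|A\|_F^2$. Each round there computes the residual of every row, and therefore reads the whole matrix. These residuals are unavailable in our model.

### 2.2 Linear-Cost Algorithms

Chiu and Demanet [6] analyzed the regularized pseudo-skeleton when both factors are incoherent. Krishnamurthy and Singh [7] need only one incoherent factor. Cortinovis and Ying [8] allow a mixture of incoherent and sparse vectors. The recent survey [9] describes this line of work.

We make no such assumption, and instead measure how much of the matrix is missed. For exact rank $r$, errors $O(r/K)$ in one look and $O(r^2/K^2)$ in two follow from a standard leave-one-out count. We know of no earlier bound beyond these in this model, and of no lower bound that depends on the number of looks.

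Other access models have different answers. Kelner et al. [11] complete 99% of the rows and columns of any low-rank matrix from scattered entries. Kacham and Woodruff [12] prove round lower bounds for noisy linear measurements.

Several of our ingredients come from earlier work.

- One-sided leave-one-out bounds appear in [13, 14, 15]. Leave-one-out error estimation for CUR is discussed in [19].
- Successive skeleton corrections are the basis of adaptive cross approximation [10]. Testing a column on a few random rows is used in [7].
- The reweighting in Section 4.2 follows Clarkson [15].
- The masks in the lower bound follow Shamir's secret sharing [16].
- The two-look algorithm for bounded matrices combines residual sampling [4] with an estimator of the kind studied by Dicker [17] and by Kong and Valiant [18].

## 3 Theoretic Analysis of a Single Look

### 3.1 Looks and Losses

A *line* is a row or a column. A *$(t,K)$-algorithm* is a randomized procedure that makes $t$ looks and then outputs a matrix $\hat A$. In each look it reads a set of whole lines, chosen on the basis of the earlier looks. It never reads more than $K$ lines in total.

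All samples are drawn independently, with replacement. We write $\operatorname{avg}$ for a uniform average, and use the losses
$$\mathcal H=\operatorname{avg}_{x,y}\mathbf 1\{\hat A_{xy}\ne A_{xy}\},\qquad \mathcal L=\operatorname{avg}_{x,y}\min\{(\hat A_{xy}-A_{xy})^2,4\}.$$
Some cap is necessary, because one unread entry can be arbitrarily large. Clearly $\mathcal L\le4\mathcal H$. If the entries of $A$ lie in $[-1,1]$, then clipping $\hat A$ to this interval gives a mean squared error $\|A-\hat A\|_F^2/(mn)$ of at most $\mathcal L$.

### 3.2 A Two-Sided Error Bound

Draw $k$ rows $S$ and $k$ columns $T$ from any two distributions. Put $C=A_{[:,T]}$, $R=A_{[S,:]}$ and $W=A_{[S,T]}$. For $\lambda>0$, define a sketch and scores for all rows and columns by
$$\tilde A=CW^\top(WW^\top+\lambda I)^{-1}R,$$
$$\ell_x=C_{[x,:]}(W^\top W+\lambda I)^{-1}C_{[x,:]}^\top,\qquad \ell_y=R_{[:,y]}^\top(WW^\top+\lambda I)^{-1}R_{[:,y]}.\tag{1}$$
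Let $d_\lambda(W)=\sum_i\sigma_i(W)^2/(\sigma_i(W)^2+\lambda)$ be the effective rank of $W$.

**Theorem 1.** *Let $A$ be any real matrix. Draw one further row $x$ and one further column $y$ from the same distributions, and let $W_+$ be the enlarged $(k+1)\times(k+1)$ intersection. Put $d=d_\lambda(W_+)$ and $e=A_{xy}-\tilde A_{xy}$. Then*
$$\mathbb E\,\frac{e^2}{(1+\ell_y)\big((1+\ell_x)(1+\ell_y)+e^2/\lambda\big)}\le\frac{\lambda\,\mathbb Ed}{(k+1)^2}.\tag{2}$$
*Moreover, $h_x=\ell_x/(1+\ell_x)$ and $h_y=\ell_y/(1+\ell_y)$ satisfy*
$$\mathbb Eh_x,\ \mathbb Eh_y\le\frac{\mathbb Ed}{k+1},\qquad \mathbb E[h_xh_y]\le\frac{\mathbb E[d^2]}{(k+1)^2}.\tag{3}$$

No condition number appears. The squared denominator in (2) comes from leaving out a row and a column at the same time.

As $\lambda\downarrow0$, the sketch tends to $CW^\dagger R$. The score $\ell_x$ tends to $\|C_{[x,:]}W^\dagger\|^2$ if $C_{[x,:]}$ lies in the row space of $W$, and to $\infty$ otherwise. Columns behave in the same way. Call a line *flagged* if its limiting score exceeds $1$.

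**Corollary 1.** *Let $\operatorname{rank}A\le r$ and sample uniformly. The expected fraction of flagged rows is at most $2r/k$, and likewise for columns. The entries where $CW^\dagger R$ is wrong although neither line is flagged form an expected fraction of at most $2r/k^2$ of the matrix.*

Both statements are proved in Section 7.

## 4 The Multi-Look Framework

### 4.1 The `cascade` Routine

After one look, it remains to treat the flagged rows and the flagged columns. Each group forms a rectangle, and we shrink its two sides alternately. The size of each new sample is proportional to the rank just discovered. These ranks sum to at most $r$, which keeps the total budget from growing with $t$.

> **Algorithm 1.** Input: $r$, $t$ and an integer $q\ge2$. Put $k=q(r+1)$, and replace $t$ by $\min\{t,r+1\}$.
>
> 1. *Pilot sampling.* In look 1, read two independent uniform samples, each of $k$ rows and $k$ columns.
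> 2. *Pilot sketching.* Use the first sample to find the flagged rows $X^*$ and columns $Y^*$. Output $CW^\dagger R$ on the entries with no flagged line.
> 3. *Follow-up.* Run `cascade` on $X^*\times[n]$, starting from the columns of the second sample. In parallel, run its transpose on $[m]\times Y^*$, starting from the rows of the second sample. Use the first result on the rows $X^*$, and the second on the remaining entries.

> **Routine `cascade`.** After look $j$, the state is a rectangle $X\times Y$ and a sample $T_j$ of $k_j$ uniform columns of $Y$, already read. Let $E_j$ be $A$ minus the current estimate, restricted to the rectangle. Initially the estimate is zero and $k_1=k$. While $j<t$ and the rectangle is nonempty:
>
> 1. Let $\rho_j=\operatorname{rank}(E_j)_{[X,T_j]}$. Choose $I\subseteq X$ and $J\subseteq T_j$ of size $\rho_j$ with $(E_j)_{[I,J]}$ invertible. Put $k_{j+1}=q(\rho_j+1)$.
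> 2. In look $j+1$, read the rows $I$ and two independent samples $S_{j+1},T_{j+1}$, each of $k_{j+1}$ uniform rows of $X$.
> 3. Add $(E_j)_{[X,J]}(E_j)_{[I,J]}^{-1}(E_j)_{[I,Y]}$ to the estimate on $X\times Y$. Call the new residual $F_j$.
> 4. Let $Y'=\{y\in Y:(F_j)_{[S_{j+1},y]}\ne0\}$. Continue with $X\times Y'$ and the sample $T_{j+1}$, exchanging the roles of rows and columns.

**Theorem 2.** *Let $K\ge34r$ and $q=\lfloor K/(17r)\rfloor$. On every matrix of rank at most $r$, Algorithm 1 reads at most $K$ lines in at most $t$ looks. Its output has rank at most $3r$, and*
$$\mathbb E\mathcal H\le 4q^{-t}+\frac{10}{q^2r}=O\Big(\Big(\frac{34r}K\Big)^t+\frac r{K^2}\Big).$$

For $K\le m+n$, the factors of the output are computed in $O((m+n)K^2)$ exact arithmetic operations. The proof is in Section 8.

### 4.2 Algorithmic Boosting on Arbitrary Matrices

For a general matrix we replace rank tests by weights. Let $A_r$ be a best rank-$r$ approximation of $A$, and put $\tau^2=\|A-A_r\|_F^2/(mn)$. The next algorithm does not know $\tau$. It chooses its regularization from the data.

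> **Algorithm 2.** Input: $r,t,k$ and $0<\epsilon\le1$. Put $\delta=32r/(\epsilon^2k)$. Start with row weights $u_x=1$ and column weights $v_y=1$. In each of the $t$ looks:
>
> 1. Work with $\bar A_{xy}=A_{xy}/\sqrt{u_xv_y}$, and sample lines in proportion to their weights.
> 2. Draw three independent $(k+1)\times(k+1)$ intersections $W^{(i)}$ of $\bar A$, and set
> $$\lambda=\frac4\epsilon+\frac\epsilon{3r}\sum_{i=1}^3\|W^{(i)}-W_r^{(i)}\|_F^2.$$
> 3. Draw $k$ further rows and $k$ further columns, and compute (1) for $\bar A$. This look's prediction of $A_{xy}$ is $\sqrt{u_xv_y}\,\tilde A_{xy}$.
> 4. Flag the lines with score above $\epsilon$, and multiply their weights by $1+1/(t\delta)$.
>
> Finally, order the looks uniformly at random. For each entry, output the prediction of the first look in this order that flagged neither of its lines. Output $0$ if there is none.

**Theorem 3.** *Algorithm 2 reads at most $t(8k+6)$ lines. For every real matrix $A$ and every integer $1\le s\le t$,*
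$$\mathbb E\mathcal L\le\frac t{t-s+1}\Big((1+\epsilon)^5\tau^2+\frac{512\,r}{\epsilon k^2}\Big)+32\Big(\frac{32\,tr}{\epsilon^2k}\Big)^s.$$

Taking $s=t$ and $\epsilon=1$ gives $O_t(\tau^2+(r/K)^t+r/K^2)$. Thus, for each fixed $t$, the rate of Theorem 2 survives arbitrary noise. More looks bring the coefficient of $\tau^2$ close to one.

**Corollary 2.** *Let $|A_{xy}|\le1$ and $0<\epsilon,\alpha\le1/2$. Then $O(\epsilon^{-1}\log(1/\alpha))$ looks and*
$$K=O\Big(\frac r{\epsilon^4}\log^2\frac1\alpha+\frac1{\epsilon^{3/2}}\sqrt{\frac r\alpha}\,\log\frac1\alpha\Big)$$
*lines suffice for $\mathbb E\|A-\hat A\|_F^2\le(1+\epsilon)\|A-A_r\|_F^2+\alpha mn$. Any algorithm with this guarantee needs $K=\Omega(r+\sqrt{r/\alpha})$.*

By comparison, an additive term of order $r/K$ leads to $r/\alpha$ lines. The output of Algorithm 2 need not have low rank, but it is stored in $O((m+n)K)$ numbers and each entry is evaluated in $O(K)$ operations. The proofs are in Section 9.

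## 5 Optimality

The lower bound applies to all algorithms, including those that decide during the run how to divide their budget among the looks.

**Theorem 4.** *For all $t\ge1$ and $K\ge r\ge1$, there is a matrix size at which every $(t,K)$-algorithm satisfies*
$$\sup_{\operatorname{rank}A\le r}\mathbb E\mathcal L\ \ge\ \max\Big\{\frac12\Big(\frac r{128K}\Big)^t,\ \frac r{18K^2}\Big\}.$$

Since $\mathcal L\le4\mathcal H$, Theorems 2 and 4 give the law stated in the abstract, for both losses. The hard matrices can be made arbitrarily large by repeating every line equally often.

The first term of the bound uses entries of very different magnitudes. Bounded entries allow a faster rate at the second look, because the first look can then estimate the distance of every column from the sampled span. Let $\mathcal M_t(r,K)$ be the minimax mean squared error of $(t,K)$-algorithms on matrices of rank at most $r$ with entries in $[-1,1]$, in the worst case over the matrix size.

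**Theorem 5.** *For $K\ge34r$, up to absolute constants,*
$$\mathcal M_1\asymp\frac rK,\qquad \frac{r^{3/2}}{K^2}\lesssim\mathcal M_2\lesssim\frac{r^{3/2}}{K^2}+\frac{r^3}{K^3},\qquad \frac r{K^2}\lesssim\mathcal M_t\lesssim\frac r{K^2}+\frac{r^3}{K^3}\quad(t\ge3).$$

For $K\ge34r^2$, a third look therefore improves the worst-case squared Frobenius error of every two-look method, CABS included, by a factor $\Omega(\sqrt r)$. Further looks gain at most a constant factor. The proofs are in Sections 10 and 11.

## 6 Conclusion and Future Work

We have determined the value of each look in sketching a rank-$r$ matrix from whole rows and columns, and shown that the gains persist under noise. Two gaps remain. For bounded entries and $K$ between $r$ and $r^2$, we have not determined $\mathcal M_t$ for every $t$. Also, Theorem 3 loses factors depending on $t$ that Theorem 2 avoids. Our results are theoretical, and the constants have not been tuned for practice.

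## 7 Proof of Theorem 1

Dividing $A$ by $\sqrt\lambda$, we may assume $\lambda=1$. For any matrix $W$,
$$B(W)=\begin{pmatrix}I&W\\-W^\top&I\end{pmatrix}\quad\text{has inverse}\quad\begin{pmatrix}P&-H\\H^\top&Q\end{pmatrix},$$
where $P=(I+WW^\top)^{-1}$, $Q=(I+W^\top W)^{-1}$ and $H=PW=WQ$. By this formula and (1), the Schur complement of $B(W)$ in $B(W_+)$ is
$$\begin{pmatrix}1+\ell_x&e\\-e&1+\ell_y\end{pmatrix},\qquad\text{with determinant }\ \Gamma=(1+\ell_x)(1+\ell_y)+e^2.$$

From now on let $P,Q,H$ refer to $W_+$, and let $*$ denote the index $k+1$. The inverse of the Schur complement is the corresponding block of $B(W_+)^{-1}$. Hence
$$P_{**}=\frac{1+\ell_y}\Gamma,\qquad Q_{**}=\frac{1+\ell_x}\Gamma,\qquad H_{**}=\frac e\Gamma.\tag{4}$$
The random variable on the left of (2) is therefore $H_{**}^2/P_{**}$.

We have $HH^\top=P-P^2$ and $(P^2)_{ii}\ge P_{ii}^2$, so
$$\sum_{i,j}\frac{H_{ij}^2}{P_{ii}}\le\sum_i(1-P_{ii})=d.$$
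The law of $W_+$ is invariant under separate permutations of its rows and columns. All $(k+1)^2$ summands thus have the same expectation, which proves (2).

By (4), $h_x\le1-P_{**}$ and $h_y\le1-Q_{**}$. Since $\sum_i(1-P_{ii})=\sum_j(1-Q_{jj})=d$, the same symmetry proves (3). ∎

**Proof of Corollary 1.** Here $d\le r$. All expectations are finite sums, so we may let $\lambda\downarrow0$. A flagged line has limiting $h>1/2$, and (3) gives the first claim.

Next divide (2) by $\lambda$. If neither line is flagged and the limiting error is nonzero, the random variable on the left tends to $1/(1+\ell_y)\ge1/2$. This gives the second claim. ∎

## 8 Proof of Theorem 2

**Budget and rank.** The residual $F_j$ is a Schur complement padded with zeros, so $\operatorname{rank}F_j=\operatorname{rank}E_j-\rho_j$. Restriction does not increase rank. Hence $\sum_j\rho_j\le r$ in each cascade.

There are at most $t-1\le r$ steps. After the first look, each cascade therefore reads at most
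$$\sum_j\big(\rho_j+2q(\rho_j+1)\big)\le r+4qr$$
lines. The total is at most $4q(r+1)+2r+8qr\le17qr\le K$.

The estimate of a cascade is a sum of matrices of ranks $\rho_j$, padded with zeros. So the output is a sum of three matrices of rank at most $r$.

**Shrinking of the rectangle.** Consider one cascade. Let $a_j$ be the fraction of all $mn$ entries that lie in its rectangle after look $j$, and put $\Phi_j=\mathbb E[a_j/k_j]$. Terms are read as zero once the rectangle is empty. Corollary 1 gives $\Phi_1\le2r/k^2$.

Let $p_j$ be the fraction of columns of $F_j$ that are nonzero. These are exactly the columns of $E_j$ outside the span of the columns $T_j$. Conditionally on the rectangle, $E_j$ and $k_j$, the sample $T_j$ is uniform, because it was drawn independently of the sample that determined the rectangle.

Add one more uniform column, and let $\rho^+$ be the rank of all $k_j+1$ columns. At most $\rho^+$ of them lie outside the span of the others. If the added column does, then $\rho^+=\rho_j+1$. By symmetry, the conditional expectation of $p_j/(\rho_j+1)$ is at most $1/(k_j+1)$. Since $a_{j+1}\le a_jp_j$ and $k_{j+1}=q(\rho_j+1)$,
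$$\Phi_{j+1}\le\mathbb E\frac{a_jp_j}{k_{j+1}}\le\frac{\Phi_j}q.\tag{5}$$
As $k_t\le k$, the last rectangle satisfies
$$\mathbb Ea_t\le k\Phi_t\le(2r/k)\,q^{1-t}\le2q^{-t}.$$

**Undetected errors.** Suppose a column of $F_j$ is nonzero on a fraction $z>0$ of $X$. It is left out of $Y'$ with probability $(1-z)^{k_{j+1}}$, and $z(1-z)^{k_{j+1}}\le1/k_{j+1}$. By (5), the wrong entries left behind at step $j$ form an expected fraction of at most $\Phi_j/q$ of the matrix. These amounts sum to at most $\Phi_1$.

Adding the two cascades and the pilot error gives
$$\mathbb E\mathcal H\le4q^{-t}+\frac{6r}{k^2}\le4q^{-t}+\frac6{q^2r}.$$
If $t$ was lowered to $r+1$, the first term is at most $4/(q^2r)$, because $q^{r-1}\ge r$. ∎

## 9 Proof of Theorem 3

Fix a look and condition on the current weights. Put $\omega=\operatorname{avg}_{x,y}u_xv_y$. For a sampled row $x$ and a sampled column $y$, the rescaled noise $(A-A_r)_{xy}/\sqrt{u_xv_y}$ has second moment $\tau^2/\omega$. Rescaling preserves rank, so any sampled $(k+1)\times(k+1)$ intersection $W'$ of $\bar A$ satisfies
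$$\mathbb E\|W'-W'_r\|_F^2\le\frac{(k+1)^2\tau^2}\omega,\qquad d_\lambda(W')\le r+\frac{\|W'-W'_r\|_F^2}\lambda.\tag{6}$$
The parameter $\lambda$ is independent of the sample in step 3. We can therefore apply Theorem 1 conditionally on $\lambda$.

**Proposition 1.** *With $\lambda$ chosen as in Algorithm 2, the effective rank $d=d_\lambda(W_+)$ satisfies $\mathbb E[d^2]\le(16r/\epsilon)^2$.*

*Proof.* For a fixed $\nu>0$, let $\phi(\nu)=\mathbb Ed_\nu(W_+)$ and $P=(I+W_+W_+^\top/\nu)^{-1}$. By block inversion, deleting row $i$ of $W_+$ lowers $d_\nu$ by $1-(P^2)_{ii}/P_{ii}$. This number lies in $[0,1-P_{ii}]$, so the squares of these changes sum to at most $d_\nu$. The same holds for columns.

The Efron–Stein inequality [20, Theorem 3.1] states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f$ is a function of independent variables and $f_i$ does not depend on the $i$-th one. Thus $\operatorname{Var}d_\nu(W_+)\le2\phi(\nu)$.

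Put $D=4r/\epsilon\ge4$. By (6) and the choice of $\lambda$, we have $d_\lambda(W^{(i)})\le D$ for $i=1,2,3$.

Let $z\ge2D$. The function $\phi$ is continuous, nonincreasing and tends to zero. If it ever exceeds $z$, fix $\nu$ with $\phi(\nu)=z$. The event $\phi(\lambda)>z$ then forces $\lambda<\nu$, and hence $d_\nu(W^{(i)})\le z/2$ for all three $i$. By Chebyshev's inequality and independence, this has probability at most $(8/z)^3$. Integrating,
$$\mathbb E[\phi(\lambda)^2]\le4D^2+512/D\le12D^2.$$
Finally, $\mathbb E[d^2]\le\mathbb E[\phi(\lambda)^2+2\phi(\lambda)]\le16D^2$. ∎

**The weights.** A flagged line has $h\ge\epsilon/2$. By (3) and Proposition 1, a fresh row is flagged with probability at most $\delta$, and so is a fresh column. Both are flagged with probability at most $\delta^2$.

The next value of $\omega$ therefore has conditional expectation at most $\omega(1+1/t)^2$. Consequently $\mathbb E\omega<8$ at all times.

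An entry with a flagged line in at least $s$ looks has final weight $u_xv_y\ge(t\delta)^{-s}$. Such entries form an expected fraction of at most $8(t\delta)^s$. They contribute at most $32(t\delta)^s$ to $\mathbb E\mathcal L$.

**The unflagged entries.** Return to one look, and let $e$ be the error of its sketch of $\bar A$ at a fresh entry. If $\ell_x,\ell_y\le\epsilon$, the random variable in (2) is at least $\min\{e^2,4\}/(1+\epsilon)^4$. Indeed, it increases with $e^2$, and $4/\lambda\le\epsilon$. By (2) and (6),
$$\mathbb E\big[\min\{e^2,4\}\mathbf 1_{\rm unflagged}\big]\le(1+\epsilon)^4\Big(\frac{r\,\mathbb E\lambda}{(k+1)^2}+\frac{\tau^2}\omega\Big)\le\frac{(1+\epsilon)^5\tau^2}\omega+\frac{64r}{\epsilon k^2}.$$

The entry $(x,y)$ is drawn with probability $u_xv_y/(mn\omega)$. Its loss in the original scale is $\min\{u_xv_ye^2,4\}\le u_xv_y\min\{e^2,4\}$. So we multiply the last display by $\omega$ and then average over the weights. The total loss of this look's unflagged predictions, divided by $mn$, has expectation at most
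$$(1+\epsilon)^5\tau^2+\frac{512r}{\epsilon k^2}.$$

Every entry not already counted has at least $t-s+1$ unflagged predictions, and the output is uniform among them. Summing over the $t$ looks and dividing by $t-s+1$ proves the theorem. ∎

**Proof of Corollary 2.** Take
$$s=\lceil\log_2(64/\alpha)\rceil,\qquad t=s+\lceil s/\epsilon\rceil,\qquad k=\Big\lceil 64tr/\epsilon^2+\sqrt{2048r/(\epsilon\alpha)}\Big\rceil.$$
Theorem 3 gives $\mathbb E\mathcal L\le(1+\epsilon)^6\tau^2+\alpha$. Replace $\epsilon$ by $\epsilon/12$ and clip the output.

For the converse, a random $r\times r$ sign matrix forces $K\ge r/2$. The floor in Section 10.1, applied with budget $2K$, then gives $\alpha\ge r/(72K^2)$. ∎

## 10 Proof of Theorem 4

### 10.1 Two Elementary Bounds

A prediction that is independent of a uniform sign has expected loss at least $1$ on that sign. Both constructions below have entries in $\{0,\pm1\}$.

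*The floor.* In a $3K\times3K$ zero matrix, place $r$ independent signs at random positions in distinct rows and columns. Fix one of these entries, condition on the others, and run the algorithm with that entry erased. The run reads the entry's row or column with probability at most $K/(3K-r+1)\le1/2$. Otherwise the run on the true matrix is identical, and its output is independent of the sign. Hence $\mathbb E\mathcal L\ge r/(18K^2)$ for every $t$.

*One look.* In a $4K\times4K$ zero matrix, fill $r$ random rows with independent signs. A single look is chosen independently of the matrix and misses at least three quarters of the entries. Hence $\mathbb E\mathcal L\ge3r/(16K)$.

This settles $t=1$. If $t\ge2$ and $r<2t$, then
$$\Big(\frac r{128K}\Big)^t\le\frac{2t}{128^t}\cdot\frac r{K^2}\le\frac r{18K^2},$$
so the floor suffices. We assume $r\ge2t$ from now on.

### 10.2 Nested Masks

Let $\eta=r/(8K)$, and consider $N\times N$ matrices with $N\ge2K$ large. Let $Z_{-1}$ be the set of all rows and $Z_0$ the set of all columns. For $1\le j\le t$, form $Z_j$ by keeping each line of $Z_{j-2}$ independently with probability $\eta$.

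Let $\Omega_j$ be the rectangle where $Z_j$ crosses $Z_{j-1}$. Then $\Omega_1\supseteq\dots\supseteq\Omega_t$, and $|\Omega_t|/N^2\to\eta^t$ in probability. Fix $N$ so large that, with probability at least $3/4$,
$$|\Omega_t|\ge\tfrac12\eta^tN^2+KN.\tag{7}$$

For $w\in Z_{j-1}$ and $0\le l<N$, define a matrix $G_{j,l,w}$ supported on the line $w$. Where $w$ crosses the line of $Z_j$ with index $z\in[N]$, its entry is $z^l$. Its other entries are zero. For $\rho\in[N]^t$ and $M>1$, put
$$A^{Z,\rho}=\sum_{j=1}^t\ \sum_{l<\rho_j}M^{(t-j+1)N-l}\sum_{w\in Z_{j-1}}\xi_{j,l,w}\,G_{j,l,w},$$
where the $\xi$ are independent standard Gaussians.

Each innermost sum has rank at most one, so $\operatorname{rank}A^{Z,\rho}\le\sum_j\rho_j$. The scales strictly decrease in the lexicographic order of $(j,l)$, and all are at least $M$. We will let $M\to\infty$ with $N$ fixed.

**Proposition 2.** *Fix $Z$, $\rho$, a set of lines $L$, and $2\le j\le t$. Suppose that $|L\cap Z_{j-1}|\le\rho_{j-1}$ and $|L\cap Z_j|\le\rho_j$. Then the law of the entries of $A^{Z,\rho}$ on $L$ is within total variation $o(1)$ of a law that depends only on $M$, $L$, $Z_{<j}$, $\rho_{<j}$ and $L\cap Z_j$.*

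*Proof.* Restrict all the matrices $G$ to the entries on $L$. Adding to one of them a fixed linear combination of others with larger scales changes the law by $O(1/M)$. Indeed, conditionally on its coefficient $\xi$, this amounts to shifting the other Gaussian coefficients by $O(|\xi|/M)$. We use this operation finitely many times.

Let $U_1$ be the crossings of $L\cap Z_{j-1}$ with $Z_{j-2}\setminus L$. Let $U_2$ be the crossings of $Z_{j-1}$ with $L\cap Z_j$. These sets are disjoint, and together they cover the observed part of $\Omega_j$.

By polynomial interpolation, the matrices $G_{j-1,l,w}$ with $w\notin L$ and $l<\rho_{j-1}$ span all arrays supported on $U_1$. We may therefore erase the entries in $U_1$ from every $G_{i,l,w}$ with $i\ge j$. These matrices are then supported on $U_2$.

By interpolation again, the modified $G_{j,l,w}$ with $l<|L\cap Z_j|$ span all arrays supported on $U_2$. So every other term with $i\ge j$, having a smaller scale, may be replaced by zero. What remains depends only on the stated data. ∎

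### 10.3 Guessing the Allocation of the Budget

Fix an algorithm, and let $L_j$ be the set of all lines read by the end of look $j$, with $L_0=\emptyset$. There are finitely many choices of $Z$, $\rho$ and $L_1,\dots,L_t$. Pass to a sequence $M\to\infty$ along which the probability of every history $L_{\le j}$ on every input law $A^{Z,\rho}$ converges. Call the limit $\pi(L_{\le j}\mid Z,\rho)$.

Put $b=\lfloor r/(2t)\rfloor\ge r/(4t)$. Given $Z$ and a history, let $\rho_j^*$ be the least multiple of $b$ that is larger than $|L_j\cap Z_j|$. Define
$$\pi_j(L_{\le j}\mid Z)=\pi\big(L_{\le j}\mid Z,(\rho_1^*,\dots,\rho_{j-1}^*,N,\dots,N)\big).$$

Whether a given history $L_{\le j}$ occurs is determined by the algorithm's coins and the entries on $L_{j-1}$. Proposition 2 with $L=L_{j-1}$ therefore gives two facts, both trivial for $j=1$:

1. $\pi_j$ depends on $Z$ only through $Z_{<j}$ and $L_{j-1}\cap Z_j$.
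2. $\pi_j$ is unchanged if the $j$-th coordinate $N$ is replaced by $\rho_j^*$.

The second fact gives $\sum_{L_{j+1}}\pi_{j+1}=\pi_j$. Hence
$$\mathbb Q(Z,L_{\le t})=\Pr(Z)\,\pi_t(L_{\le t}\mid Z)=\Pr(Z)\,\pi(L_{\le t}\mid Z,\rho^*)\tag{8}$$
is a probability distribution. Its marginal on $(Z,L_{\le j})$ is $\Pr(Z)\pi_j$, and its marginal on $Z$ is the original law.

Under $\mathbb Q$, condition on $Z_{<j}$, $L_{\le j}$ and $L_{j-1}\cap Z_j$. By the first fact, the remaining choices in the construction of $Z$ keep their original probabilities. So a line in $L_j\setminus L_{j-1}$ belongs, in expectation, to at most $\eta+\eta^2+\dots\le2\eta$ of the sets $Z_j,\dots,Z_t$. Summing over the lines read,
$$\mathbb E_{\mathbb Q}\sum_j|L_j\cap Z_j|\le2\eta K=r/4.$$

By Markov's inequality, $\sum_j\rho_j^*\le r/2+tb\le r$ with $\mathbb Q$-probability at least $1/2$. Let $\mathcal R$ be the set of vectors of $t$ positive multiples of $b$ with sum at most $r$. Then
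$$|\mathcal R|\le\binom{4t}t\le16^t,\qquad \mathbb Q\big(\rho^*\in\mathcal R\text{ and (7) holds}\big)\ge\frac14.\tag{9}$$

### 10.4 The Last Rectangle

Fix $Z$ and a history, and take $\rho=\rho^*$. Consider an unread entry of $\Omega_t$, at the crossing of $z\in Z_t$ and $w\in Z_{t-1}$. Since $|L_t\cap Z_t|<\rho_t$, some polynomial of degree less than $\rho_t$ vanishes on $L_t\cap Z_t$ and equals $1$ at $z$.

Adding this polynomial along the line $w$ within $\Omega_t$ moves the Gaussian coefficients by a vector of length $O(1/M)$. It changes our entry by $1$ and changes no entry on $L_t$. Given the entries on $L_t$, our entry is therefore Gaussian with standard deviation $\Omega(M)$. The probability that this history occurs and the entry is predicted to within $2$ tends to zero.

When (7) holds, there are at least $\eta^tN^2/2$ such entries. By (8) and (9),
$$\liminf_{M}\ \sum_{\rho\in\mathcal R}\mathbb E\big[\mathcal L\text{ on }A^{Z,\rho}\big]\ \ge\ 4\cdot\frac{\eta^t}2\cdot\frac14 .$$
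Every matrix in this sum has rank at most $r$. Dividing by $|\mathcal R|$ shows that the worst-case expected loss is at least $\frac12(\eta/16)^t$. ∎

## 11 Proof of Theorem 5

For $t=1$ and $t\ge3$, the upper bounds follow from Theorem 2 by clipping, and the lower bounds are in Section 10.1. It remains to treat $t=2$.

### 11.1 Upper Bound

Put $k=\lfloor K/12\rfloor\ge2r$. In look 1, take a pilot sample as in Corollary 1. Independently, read $k$ uniform columns $T_1$ and $k$ uniform rows $x_1,\dots,x_k$. All outputs are clipped to $[-1,1]$. The entries with no flagged line contribute at most $8r/k^2$.

We treat the flagged rows $X$; the flagged columns are handled symmetrically. Condition on the pilot, and put $\mu=|X|/m$, which we may assume is positive. Give $\mathbb R^m$ the norm $\|f\|^2=\operatorname{avg}_xf(x)^2$. Let $f_y$ be column $y$ with its entries outside $X$ set to zero, so that $\|f_y\|^2\le\mu$.

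The vectors $f_y$ span at most $r$ dimensions. By the leave-one-out count of Section 8, for any distribution on columns,
$$\Pr\big(\text{a fresh }f_y\text{ is outside the span of }k\text{ earlier draws}\big)\le r/k.\tag{10}$$

**Estimating the residuals.** Let $V=\operatorname{span}\{f_y:y\in T_1\}$, with orthonormal basis $(\varphi_a)$. Put $\Pi(x,x')=\sum_a\varphi_a(x)\varphi_a(x')$ and $\Delta_y=\operatorname{dist}(f_y,V)^2$. After look 1 we can compute
$$\hat\Delta_y=\frac1k\sum_if_y(x_i)^2-\frac1{k(k-1)}\sum_{i\ne j}f_y(x_i)f_y(x_j)\Pi(x_i,x_j).$$
Given $V$, this is an unbiased estimate of $\Delta_y$.

The first term has variance at most $\mu/k$. The second is a U-statistic of order two. Its variance is at most $4\zeta_1/k+4\zeta_2/k^2$, where $\zeta_2$ is the second moment of its kernel and $\zeta_1$ is the second moment of the kernel averaged over one argument. Since $|f_y|\le1$,
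$$\zeta_2\le\operatorname{avg}\Pi^2\le r,\qquad \zeta_1\le\|\operatorname{proj}_Vf_y\|^2\le\mu.$$
Hence
$$\operatorname{Var}\hat\Delta_y\le\sigma^2:=10\mu/k+8r/k^2.$$

**The second look.** Read the following lines:

- $k$ columns $T_2$, drawn in proportion to $w_y=\sigma+|\hat\Delta_y|$;
- a set $I\subseteq X$ of $\dim V$ rows on which interpolation from $V$ is unique;
- two independent samples $S,S'$, each of $k$ uniform rows of $X$.

With the symmetric treatment of the columns, the total budget is at most $10k+2r\le K$.

Let $V'=\operatorname{span}\{f_y:y\in T_1\cup T_2\}$ and $\Delta'_y=\operatorname{dist}(f_y,V')^2$. Then
$$\Delta'_y\le w_y\mathbf 1\{f_y\notin V'\}+|\Delta_y-\hat\Delta_y|\,\mathbf 1\{f_y\notin V\}.$$
By (10), $\mathbb E\operatorname{avg}\Delta_y\le\mu r/k$, so $\mathbb E\operatorname{avg}w_y\le2\sigma+\mu r/k$. Applying (10) to the weighted and the uniform distribution gives
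$$\mathbb E\operatorname{avg}\Delta'_y\le\frac rk\Big(3\sigma+\frac{\mu r}k\Big).\tag{11}$$

**The output.** Interpolate $f_y$ on $I$ by a vector of $V$. If this vector agrees with $f_y$ on $S$, output it. Otherwise output a least-squares fit from $V'$ on $S'$.

Columns in $V$ are recovered exactly. For any other column, wrongly accepting the interpolant costs at most $4\mu/k$ in expectation, since $z(1-z)^k\le1/k$.

To bound the error of the fit, add a fresh uniform row of $X$ to $S'$. The leverages of the $k+1$ points sum to at most $r$, so at most $2r$ of them exceed $1/2$. At those points the clipped squared error is at most $4$.

At a point of leverage $h\le1/2$, the leave-one-out residual is the full-sample residual divided by $1-h$. The expected sum of squared full-sample residuals is at most $(k+1)\Delta'_y/\mu$. By symmetry, the clipped fit has expected squared error at most $4\Delta'_y+8\mu r/k$ in our norm.

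By (10) and (11), the flagged rows therefore contribute at most
$$4\,\mathbb E\operatorname{avg}\Delta'_y+\frac rk\cdot\frac{12\mu r}k\le\frac{12\sigma r}k+\frac{16\mu r^2}{k^2}.$$
Finally, average over the pilot. We have $\mathbb E\mu\le2r/k$, and hence $\mathbb E\sigma\le\sqrt{28r}/k$. The contribution is $O(r^{3/2}/k^2+r^3/k^3)$.

### 11.2 Lower Bound

For $r=1$ the floor suffices. Otherwise put $p=\lfloor r/2\rfloor$, $\eta=\sqrt p/K$ and $n=4K$, and let $m$ be large.

Each row is independently *active* with probability $\eta$ and receives a uniform *type* in $[p]$. Inactive rows are zero. Choose a uniform set $Y$ of $p$ columns. In a column outside $Y$, assign one independent sign to each type, shared by the active rows of that type. In a column of $Y$, assign one independent sign to each active row. The rank is at most $2p\le r$.

Fix the algorithm's coins, so that its first look is a fixed set of lines. This look contains two active rows of the same type with probability at most $\binom K2\eta^2/p\le1/2$. So for large $m$, with probability at least $1/4$, there is no such pair and there are at least $\eta m/2+K$ active rows. Condition on activities and types with these two properties.

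Every column not read in look 1 now shows independent uniform signs on the active rows that were read, whether or not it belongs to $Y$. Given the first look and the part of $Y$ read in it, the rest of $Y$ is therefore a uniform subset of the unread columns. It follows that the expected number of columns of $Y$ left unread after both looks is at least $p(n-K)/n=3p/4$.

Each crossing of such a column with an unread active row carries a sign independent of the output. The mean squared error is thus at least
$$\frac14\cdot\frac\eta2\cdot\frac{3p}{16K}=\frac{3p^{3/2}}{128K^2}.$$
This completes the proof. ∎
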